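# Strict feasibility of the log-cosh smoothing and regularization path for polynomial $P_0$ inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Che's method for a system $f(x)\le0$ uses a smooth equation with a smoothing parameter $\mu$ and a regularization parameter $\varepsilon$, and reduces the two in a fixed ratio. We ask what happens when $\varepsilon$ alone tends to zero. Let $f$ be a polynomial $P_0$-function on $R^n$ whose Jacobian at the origin is a $P$-matrix. We prove that, for every fixed $\mu$, the solution of the smooth equation grows at most like a power of $\ln(1/\varepsilon)$ and eventually satisfies all the inequalities strictly. No solvability, boundedness or genericity assumption is added. This gives a finitely terminating predictor-corrector algorithm. For small $\mu$, strict feasibility holds whenever $1/\varepsilon$ exceeds an $(n-1)$-fold iterated exponential of a power of $1/\mu$. Cubic examples show that the height $n-1$ cannot be lowered.

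**MSC:** 90C33; 90C30; 14P10; 03C64

**Keywords:** nonlinear inequalities; $P_0$-function; smoothing function; regularization; Hardy field

## 1 Introduction

We study the problem of finding $x\in R^n$ with

$$f(x)\le0,\tag{1.1}$$

where $f:R^n\to R^n$ is a $P_0$-function. Following the smoothing methods of [2, 3], Che [1] replaced (1.1) by the equation

$$\Phi(\mu,\varepsilon,x):=\big(\phi(\mu,f_i(x))+\varepsilon x_i\big)_{i=1}^n=0,\qquad \phi(\mu,a)=\frac12\Big(a+\mu\ln\Big(2+2\cosh\frac a\mu\Big)\Big).\tag{1.2}$$

For $\mu,\varepsilon>0$ it has a unique solution $x(\mu,\varepsilon)$. The two parameters are treated in [1] as independent variables, but the updates (3.5), (3.6), (3.13) and (3.14) of that paper keep $\varepsilon/\mu$ constant. Is anything gained by moving them independently, and how far apart must they be?

The existing theory does not answer this. Boundedness of the iterates in [1], and of the Tikhonov trajectory for $P_0$ complementarity problems in [4], is obtained by assuming a nonempty bounded solution set. The limit of that trajectory for polynomial $P_0$-functions is studied in [5]. The existence theorems for polynomial complementarity problems in [6, 7] use conditions on the leading terms or conditions of coercivity type. Chen and Mangasarian [8] obtained exact solutions at a positive smoothing parameter, but for convex inequalities with a Slater point and by minimization.

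We assume only that $f$ is a polynomial $P_0$-function and that $f'(0)$ is a $P$-matrix. We prove the following.

- For every fixed $\mu$, the norm of $x(\mu,\varepsilon)$ is at most a power of $\ln(1/\varepsilon)$, and every $f_i(x(\mu,\varepsilon))$ tends to $-\infty$ as $\varepsilon\to0$ (Theorem 3.1). In particular, the solution set of (1.1) is nonempty and unbounded, so the boundedness assumption of [1] never holds in this class.
- For small $\mu$, the value of $1/\varepsilon$ beyond which the path stays strictly feasible is bounded by a tower of $n-1$ exponentials. This height is attained (Theorem 3.2 and Example 4.1).
- The path can miss the solution set if both parameters tend to zero with $\varepsilon\ge\mu^p$. It can also do so for fixed $\mu$ if $\phi$ is replaced by the Chen–Harker–Kanzow–Smale (CHKS) function (Examples 4.2 and 4.3).

Three ideas in the proofs come from other subjects. Continuing a real arc through infinity is a parity argument of the kind behind surjectivity and density theorems for real polynomial maps [9–11]. Removing logarithms by differentiation and passing to a Zariski closure follows Ax [12]. Bounding growth by counting growth classes follows Rosenlicht [13].

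Section 2 collects the tools. Section 3 gives the algorithm and the convergence theorems, and Section 4 gives the examples.

We write $N=\{1,\dots,n\}$, $y_I$ for a subvector, $\mathbf 1$ for a vector of ones, and $F'$ for a Jacobian. Inequalities and logarithms of vectors are componentwise. We put $\exp_0(t)=t$ and $\exp_{m+1}(t)=\exp(\exp_m(t))$.

## 2 The smooth equation and preliminaries

For a given map $F$, put $\pi_i(y,\tilde y)=(y_i-\tilde y_i)(F_i(y)-F_i(\tilde y))$.

**Definition 2.1** A map $F:R^n\to R^n$ is a $P_0$-function if for all $y\ne\tilde y$ some index $i$ has $y_i\ne\tilde y_i$ and $\pi_i(y,\tilde y)\ge0$. A matrix is a $P$-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative).

Fixing some variables and deleting the corresponding components preserves the $P_0$ property. The Jacobian of a differentiable $P_0$-function is a $P_0$-matrix [14], and adding a positive diagonal matrix to it gives a $P$-matrix. The next lemma is a standard argument, as in [4].

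**Lemma 2.1** *Let $F$ be a continuous $P_0$-function, and let each $\lambda_i$ be an increasing homeomorphism of an open interval $J_i$ onto $R$. Then $y\mapsto(F_i(y)+\lambda_i(y_i))_{i\in N}$ is a homeomorphism of $J=\prod J_i$ onto $R^n$.*

*Proof* The map is injective by Definition 2.1. Let $y^k$ leave every compact subset of $J$. Along a subsequence, the coordinates in a nonempty set $W$ tend to endpoints of their intervals and the others converge inside theirs. Fix $a\in J$ and put $\tilde y^k=(a_W,y^k_{N\setminus W})$, so that $F(\tilde y^k)$ is bounded.

Along a further subsequence, a fixed $i\in W$ has $\pi_i(y^k,\tilde y^k)\ge0$. If $y_i^k$ tends to the right endpoint, then $F_i(y^k)$ is bounded below and $\lambda_i(y_i^k)\to+\infty$. The left endpoint is symmetric. Hence the map is proper and has closed image. It is open by invariance of domain, so it is a homeomorphism onto $R^n$. □

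Since $2+2\cosh u=e^{-u}(1+e^u)^2$, the function in (1.2) is that of [8]:

$$\phi(\mu,a)=\mu\ln(1+e^{a/\mu}).\tag{2.1}$$

It increases with $a$, so $(\phi(\mu,f_i(\cdot)))_i$ is a $P_0$-function. For polynomial $f$, it follows that $\Phi(\mu,\varepsilon,\cdot)$ is a diffeomorphism of $R^n$ and that $x(\mu,\varepsilon)$ is analytic. Equation (1.2) can be written

$$f_j(x)=\mu\ln(e^{u_j}-1),\qquad u_j:=-\varepsilon x_j/\mu>0,\qquad j\in N.\tag{2.2}$$

Below, *definable* means first-order definable with real parameters in $R_{\rm an,exp}$, the real field with restricted analytic functions and the exponential. The map $x(\mu,\varepsilon)$ is definable when $f$ is polynomial.

**Lemma 2.2** [15, 16] *Every definable subset of $R$ is a finite union of points and intervals. Definable families of nonempty sets have definable selections. A definable function of one variable is analytic outside a finite set. The germs of such functions at $t=+\infty$ form a real closed field $\mathcal H$, closed under differentiation, and each germ has a limit in $[-\infty,+\infty]$.*

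For germs tending to $+\infty$, write $g\gg h$ if $g>h^K$ for every $K$. A dot denotes $d/dt$. Any two germs in $\mathcal H$ are comparable, so integration gives

$$g=O(t^K),\ K\ne0\ \Longrightarrow\ \dot g=O(t^{K-1}),\qquad\qquad h\gg t\ \Longrightarrow\ h^{1/2}\le\dot h\le h^2.\tag{2.3}$$

For the second implication, $\dot h<h^{1/2}$ would give $h=O(t^2)$, and $\dot h>h^2$ would make $1/h$ eventually negative.

**Lemma 2.3** *Let $L_0$ be a field with $R\subset L_0\subset\mathcal H$ and transcendence degree at most $s$ over $R$. Let $u_1,\dots,u_n\in L_0$ be bounded. Then $L_0(e^{u_1},\dots,e^{u_n})$ contains no chain $g_0\gg g_1\gg\dots\gg g_s$.*

*Proof* We use the valuation inequality, which goes back to Wilkie [17]; see [16, Section 3] and [18, Section 5]. It states that if an elementary extension of $R_{\rm an}$ is the definable closure of $s$ elements over $R$, then the value group of its natural valuation has dimension at most $s$ over $\mathbb Q$. Our field lies in the $R_{\rm an}$-definable closure of a transcendence basis of $L_0$, because the $u_j$ are bounded. A chain as above would give $s+1$ independent values. □

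## 3 Algorithm and convergence

**Assumption 3.1** $f$ is a polynomial $P_0$-function on $R^n$, and $f'(0)$ is a $P$-matrix.

If instead $f'(a)$ is a $P$-matrix at another point $a$, the results apply with $\varepsilon(x-a)$ in place of $\varepsilon x$. Such a point exists exactly when no principal minor of $f'$ vanishes identically.

**Algorithm 3.1**

Step 0. Choose $\mu>0$, $\varepsilon>0$, $\sigma\in(0,1)$ and $x\in R^n$. The value of $\mu$ stays fixed.

Step 1. Corrector. While $\|\Phi(\mu,\varepsilon,x)\|>\varepsilon^2$, solve $\Phi_x'd=-\Phi$ and replace $x$ by $x+\alpha d$. Here $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with $\|\Phi(\mu,\varepsilon,x+\alpha d)\|\le(1-\alpha/2)\|\Phi(\mu,\varepsilon,x)\|$.

Step 2. If $f(x)<0$, stop.

Step 3. Predictor. Solve $\Phi_x'd=(1-\sigma)\varepsilon x$, replace $(\varepsilon,x)$ by $(\sigma\varepsilon,x+d)$, and go to Step 1.

The analysis uses auxiliary systems. Let $F$ be a polynomial $P_0$-function, let $N=B\cup U\cup C$ be a partition, and let $q\in R^n$. The associated *mixed system*, posed on $\{y:y_B>0\}$, is

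$$F_i(y)+\ln y_i=q_i\ \ (i\in B),\qquad F_i(y)=q_i\ \ (i\in U),\qquad y_i=q_i\ \ (i\in C).\tag{3.1}$$

We abbreviate it as $G(y)=q$ and call a solution *regular* if $G'(y)$ is nonsingular. The *$\delta$-regularization* of (3.1) adds $\delta y_i$ to the left side for each $i\in U$. By Lemma 2.1 it is solvable for every $\delta>0$. If $U=\emptyset$, then (3.1) itself has a unique solution, which is regular and analytic in $q$.

**Lemma 3.1** *Suppose that two mixed systems have the same equations outside an index set $W$. Let $y$ and $\tilde y$ be regular solutions of the two systems, or solutions of their $\delta$-regularizations for the same $\delta>0$. If $W=\emptyset$, then $y=\tilde y$. Otherwise $\max_{i\in W}\pi_i(y,\tilde y)\ge0$.*

*Proof* In the regularized case, a shared equation forces $y_i=\tilde y_i$ or $\pi_i<0$. So if $y\ne\tilde y$, the index in Definition 2.1 lies in $W$. By the implicit function theorem, a regular solution is a limit of solutions of the $\delta$-regularization as $\delta\to0$. The other case follows by taking limits. □

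In the next lemma $q_B$ is confined to an arbitrary prescribed line parallel to $\mathbf 1$. This is what will make genericity assumptions unnecessary.

**Lemma 3.2** *Let $F$ satisfy Assumption 3.1. Fix a partition as above and $w\in R^B$. For almost every $(\tau,c)\in R\times R^{N\setminus B}$, system (3.1) with $q=(w+\tau\mathbf 1,c)$ has a regular solution.*

*Proof* We use induction on $|B\cup U|$. The case $U=\emptyset$ is already known, so let $U\ne\emptyset$.

*Part 1: choice of the data.* Let $Y(\tau,v)$ be the unique point that satisfies the equations indexed by $B$ and has $Y_{N\setminus B}=v$. The function $\Delta(\tau,v)=\det G'(Y(\tau,v))$ is analytic on $R\times R^{N\setminus B}$.

We check that $\Delta\not\equiv0$. At $v=0$, the equations for $Y$ read $y_ie^{F_i(y)}=e^{w_i+\tau}$, $i\in B$. Their left side is a local diffeomorphism in $y_B$ at $0$, so $Y(\tau,0)\to0$ as $\tau\to-\infty$. Near $0$ the matrix $F'$ is a $P$-matrix, and $\det G'$ is a principal minor of $F'$ plus a nonnegative diagonal matrix. Thus $\Delta(\tau,0)>0$ for very negative $\tau$.

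It follows that $\{\Delta=0\}$ is a null set, and so is its image under any smooth self-map of $R\times R^{N\setminus B}$. Apply this to the maps that send $(\tau,v)$ to the data attained at $Y(\tau,v)$ by the mixed systems with the given set $B$. Together with the induction hypothesis and Fubini's theorem, this shows that almost every $(\tau,c)$ has the following properties.

(i) Every solution of (3.1) is regular.

(ii) For each $u\in U$ and almost every $s\in R$, the system obtained by replacing equation $u$ by $y_u=s$ has a regular solution, and $\det G'\ne0$ at that solution.

(iii) For each nonempty $W\subset B$, there are numbers $s_j>0$ such that the system obtained by replacing the equations $j\in W$ by $y_j=s_j$ has a regular solution $y^W$.

Fix such $(\tau,c)$. By (i), it suffices to derive a contradiction from the supposition that (3.1) has no solution.

*Part 2: a monotone function with a finite limit.* Let $y^\delta$ solve the $\delta$-regularization. If $y_U^\delta$ were bounded along a sequence $\delta\to0$, continuity of $Y$ would give a solution of (3.1). So $y_u^\delta\to\pm\infty$ along a sequence, for some $u\in U$. We treat $+\infty$. The other case is the same with the two ends of the $s$-axis exchanged.

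Let $y(s)$ be the regular solution of the system in (ii). It is unique by Lemma 3.1, and hence definable and locally analytic in $s$. By Lemma 2.2 it exists for all but finitely many $s$. The function $b(s)=F_u(y(s))$ is nondecreasing by Lemma 3.1. It is not constant, since otherwise $dy/ds$ would be a nonzero vector in the kernel of $G'$, contrary to (ii).

Fix $s$, and let $\tilde y^\delta\to y(s)$ solve the regularization of the system in (ii). Once $y_u^\delta>\max\{s,0\}$, Lemma 3.1 gives

$$F_u(\tilde y^\delta)\le F_u(y^\delta)=q_u-\delta y_u^\delta\le q_u.$$

Thus $b(s)\le q_u$. Equality would give a solution of (3.1), so $b(s)<q_u$. In particular $b(s)$ has a finite limit $b_\infty$ as $s\to+\infty$.

*Part 3: the logarithms stay bounded.* Each coordinate of $y(s)$ has a limit in $[-\infty,+\infty]$ as $s\to+\infty$. Let $W$ be the set of $j\in B$ for which this limit is $0$ or $+\infty$, and suppose $W\ne\emptyset$. The systems for $y(s)$ and $y^W$ agree outside $W\cup\{u\}$.

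For $j\in W$ we have $F_j(y(s))=q_j-\ln y_j(s)$ and $y_j^W>0$. Hence $\pi_j(y(s),y^W)<0$ for large $s$. Also

$$\pi_u(y(s),y^W)=(s-y_u^W)(b(s)-q_u)<0$$

for large $s$. This contradicts Lemma 3.1. Therefore $y_B(s)$ has a finite, strictly positive limit.

*Part 4: continuation through infinity.* Put $\xi_i=1/y_i$ for the coordinates with infinite limit, which include $u$, and put $\xi_i=y_i$ for the others. The arc $(\xi(s),b(s))$ then tends to a finite point $Q$. Consider the $n$ equations

$$G_i(y)=q_i\ \ (i\ne u),\qquad F_u(y)=\beta$$

in the $n+1$ unknowns $(\xi,\beta)$. By Part 3, they become holomorphic near $Q$ after multiplication by a monomial in the inverted coordinates. By regularity, their complex zero set is a smooth curve at each point of the arc. So the end of the arc lies in a one-dimensional irreducible component of the germ of this set at $Q$.

By Puiseux's theorem, this component has an injective holomorphic parametrization by $z$ near $0$, with $\xi_u=z^m$. After multiplying $z$ by an $m$th root of unity, the arc corresponds to $z>0$. The parametrizing series are real for $z>0$, so their coefficients are real.

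Small $z<0$ therefore also give real solutions of the system in (ii), with $s=z^{-m}$ and $y_B>0$. These solutions are finite and regular, since the inverted coordinates and the Jacobian determinant of that system are nonzero meromorphic functions of $z$.

If $m$ were even, $z$ and $-z$ would give two different regular solutions for the same $s$. Hence $m$ is odd, and $b(s)\to b_\infty$ also as $s\to-\infty$. A nondecreasing function with equal limits at both ends is constant. This contradicts Part 2. □

**Theorem 3.1** *Let Assumption 3.1 hold and fix $\mu>0$. There are $K,\bar\varepsilon>0$ such that, for $0<\varepsilon<\bar\varepsilon$, every $x$ with $\|\Phi(\mu,\varepsilon,x)\|\le\varepsilon^2$ satisfies*

$$\|x\|\le\Big(\ln\frac1\varepsilon\Big)^K,\qquad f_i(x)\le-\mu\ln\frac1\varepsilon+K\mu\ln\ln\frac1\varepsilon<0\quad(i\in N).\tag{3.2}$$

*Proof* Put $y=-x$, $F(y)=-f(-y)/\mu$ and $t=\ln(\mu/\varepsilon)$. Then $F$ satisfies Assumption 3.1. Write $\Phi=\varepsilon a$, where $\|a\|\le\mu e^{-t}$. By (2.1), $y_i+a_i>0$ and

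$$F_i(y)=t-\ln(y_i+a_i)-\rho\big(e^{-t}(y_i+a_i)\big),\qquad \rho(u):=\ln\frac{e^u-1}{u}\in(0,u).\tag{3.3}$$

Both estimates in (3.2) follow once $\|y\|$ is bounded by a power of $t$. The set $\{x:\|\Phi\|\le\varepsilon^2\}$ is nonempty and compact. Choose definably a point $-y(t)$ of largest norm in it, so that $y\in\mathcal H^n$.

*Part 1: discarding superpolynomially small terms.* Let $\mathcal O\subset\mathcal H$ be the ring of germs that are $O(t^K)$ for some $K$. Its maximal ideal $\mathfrak m$ consists of the germs that are $O(t^{-K})$ for every $K$. By (2.3), both are closed under differentiation.

Since $\mathcal O$ is a convex subring of a real closed field, a maximal subfield $k$ with $R(t)\subset k\subset\mathcal O$ is real closed and maps isomorphically onto $\mathcal O/\mathfrak m$. Write $\bar g\in k$ for the residue of $g\in\mathcal O$. Differentiation induces a derivation $\partial$ of $k$ that vanishes on $R$.

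Define

$$U=\{i:y_i\notin\mathcal O\},\qquad Z=\{i:y_i\in\mathfrak m\},\qquad B=N\setminus(U\cup Z).$$

We must show $U=\emptyset$, so suppose otherwise. Since $a_i\in\mathfrak m$, we have $y_i>0$ for $i\notin Z$. For $i\in U$, (3.3) gives $F_i(y)\le t$. For $i\in B$, the germ $y_i$ is a unit of $\mathcal O$, and (3.3) gives $F_i(y)+\ln y_i-t\in\mathfrak m$. In particular $F_i(y)\in\mathcal O$ for $i\in B$.

Put $P=(\bar y_B,\overline{F_B(y)})$ and $\Psi(\eta,\beta)=\beta+\ln\eta$. The matrix $\Psi'=(\operatorname{diag}(1/\eta_i),\,I)$ has rational entries, so it can be evaluated at $P$. Differentiating the relation $F_i(y)+\ln y_i-t\in\mathfrak m$ gives

$$\Psi'(P)\,\partial P=\mathbf 1.\tag{3.4}$$

Let $E$ be the set of real pairs $(\eta,\beta)\in R^B\times R^B$ with $\eta>0$ for which there is a number $\gamma$ with the following property: for every $\delta>0$, some $v\in R^n$ satisfies

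$$v_U>\delta^{-1}\mathbf 1,\qquad F_U(v)\le\gamma\mathbf 1,\qquad\|(v_Z,\ v_B-\eta,\ F_B(v)-\beta)\|<\delta.\tag{3.5}$$

This set is semialgebraic. Take $(\eta,\beta)=P$, $\gamma=t$ and any positive $\delta\in k$. Then $v=y$ satisfies (3.5) in $\mathcal H$. By the Tarski–Seidenberg principle [19], some $v\in k^n$ satisfies it too. Hence $P$ belongs to the extension of $E$ to $k$.

*Part 2: $\Psi(E)$ contains a segment parallel to $\mathbf 1$.* If $B=\emptyset$, this means only that $E\ne\emptyset$, which follows from Part 1 by the same principle.

Otherwise, let $p=(p_1,\dots,p_l)$ generate the prime ideal $\mathfrak p$ of real polynomials vanishing at $P$. Let $r$ be the transcendence degree of $R(P)$ over $R$. The matrix $p'(P)$ has rank $2|B|-r$, and $p'(P)\,\partial P=0$. Let $E_0$ be the set of points of $E$ at which $p=0$, the rank of $p'$ is $2|B|-r$, and the linear system

$$p'\zeta=0,\qquad\Psi'\zeta=\mathbf 1\tag{3.6}$$

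has a solution $\zeta$. The set $E_0$ is semialgebraic, and its extension to $k$ contains $P$ by (3.4). So every polynomial vanishing on $E_0$ lies in $\mathfrak p$, and $\dim E_0=r$.

The real zeros of $p$ at which $p'$ has the stated rank form an $r$-dimensional manifold with tangent spaces $\ker p'$ [19, Section 3.3]. Hence $E_0$ contains a nonempty open subset $M$ of this manifold. Shrink $M$ so that $\Psi|_M$ has constant rank and $\Psi(M)$ is a submanifold. By (3.6), the constant vector field $\mathbf 1$ is everywhere tangent to $\Psi(M)$. An integral curve of this field is a segment $\{w+\tau\mathbf 1:|\tau|<\tau_0\}\subset\Psi(E)$.

*Part 3: the contradiction.* The map obtained from $F$ by setting the variables in $Z$ to zero and deleting the components in $Z$ satisfies Assumption 3.1. Apply Lemma 3.2 to it, with $C=\emptyset$. By Fubini's theorem there is a $\tau$ with $|\tau|<\tau_0$ such that

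$$F_B(v)+\ln v_B=w+\tau\mathbf 1,\qquad F_U(v)=c,\qquad v_Z=0\tag{3.7}$$

is solvable for almost every $c$. Choose $(\eta,\beta)\in E$ with $\Psi(\eta,\beta)=w+\tau\mathbf 1$. Take the corresponding $\gamma$, and points $v^j$ satisfying (3.5) with $\delta=1/j$. Then choose a solution $v^*$ of (3.7) with $c>\gamma\mathbf 1$.

For large $j$, define $\tilde v^j$ by

$$F_B(\tilde v^j)+\ln\tilde v^j_B=F_B(v^j)+\ln v^j_B,\qquad\tilde v^j_U=v^*_U,\qquad\tilde v^j_Z=v^j_Z.$$

This mixed system has no equations of the second kind in (3.1). Its solution is therefore regular and continuous in the data, so $\tilde v^j\to v^*$. The point $v^j$ solves a system of the same form that differs only at the indices in $U$. By Lemma 3.1, $\pi_i(v^j,\tilde v^j)\ge0$ for some $i\in U$.

But for every $i\in U$ we have $v_i^j\to+\infty$, and $F_i(v^j)\le\gamma<F_i(\tilde v^j)$ for large $j$. So all these products are eventually negative. This contradiction shows that $U=\emptyset$. □

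**Corollary 3.1** *Under Assumption 3.1, Algorithm 3.1 stops after finitely many Newton steps at a point with $f(x)<0$, for every choice in Step 0.*

*Proof* For fixed $\varepsilon$, the level sets of $\|\Phi\|$ are compact and $\Phi_x'$ is nonsingular. On a level set we therefore have $\|\Phi(x+\alpha d)\|\le(1-\alpha+\kappa\alpha^2)\|\Phi(x)\|$ for $0\le\alpha\le1$ and some constant $\kappa$. The accepted step lengths are bounded below, so each execution of Step 1 is finite. By Theorem 3.1, the test in Step 2 succeeds once $\varepsilon<\bar\varepsilon$. □

We now let $\mu$ tend to zero as well.

**Theorem 3.2** *Under Assumption 3.1 there are $K,\bar\mu>0$, depending on $f$, such that*

$$f(x(\mu,\varepsilon))<0\quad\text{whenever}\quad0<\mu<\bar\mu\quad\text{and}\quad1/\varepsilon>\exp_{n-1}(\mu^{-K}).$$

*Proof* Let $\varepsilon_*(\mu)$ be the infimum of those $\varepsilon>0$ for which $f(x(\mu,\varepsilon))<0$ fails. It is definable, and it is positive by Theorem 3.1. If it is infinite for all small $\mu$, there is nothing to prove.

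Otherwise, by Lemma 2.2, there are an interval $(0,\bar\mu)$ and an index $i$ such that $\varepsilon_*$ is finite and analytic on the interval, and the point $x=x(\mu,\varepsilon_*(\mu))$ satisfies $f(x)\le0$ and $f_i(x)=0$. Regard all quantities on this curve as germs in $t=1/\mu$. By (2.2),

$$\varepsilon_*=-\frac{\ln2}{t\,x_i},\qquad u_j=\frac{x_j}{x_i}\ln2\in(0,\ln2].$$

The polynomial $f_i$ is nonconstant, so $R(t,x)$ has transcendence degree at most $n$. By Lemma 2.3, the field

$$L=R(t,x,e^{u_1},\dots,e^{u_n})$$

contains no $\gg$-chain of $n+1$ germs.

We next show that $L$ is closed under differentiation. Let $\mathcal A$ be the ring of functions of $(\mu,\varepsilon)$ that are quotients of polynomials in $\mu$, $\varepsilon$, $x_j(\mu,\varepsilon)$ and $e^{u_j(\mu,\varepsilon)}$, with nowhere vanishing denominator. Differentiating (2.2) gives

$$f_j'(x)\,dx=\frac{f_j(x)}\mu\,d\mu+\frac{\mu e^{u_j}}{e^{u_j}-1}\,du_j.$$

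As a linear system for $dx$, this has coefficients in $\mathcal A$ and the nonsingular matrix $f'(x)+\varepsilon\operatorname{diag}\big(e^{u_j}/(e^{u_j}-1)\big)$. Thus $\mathcal A$ is closed under $\partial_\mu$ and $\partial_\varepsilon$.

The analytic function $f_i(x(\mu,\varepsilon))$ vanishes on the curve $\varepsilon=\varepsilon_*(\mu)$ and is negative below it. So there is a least $m\ge1$ for which its $m$th $\varepsilon$-derivative is not identically zero on the curve. Let $H\in\mathcal A$ be its $(m-1)$th $\varepsilon$-derivative. Then $H=0$ on the curve, while $\partial_\varepsilon H$ restricts to a nonzero germ by analyticity. Hence

$$d\varepsilon_*/d\mu=-\partial_\mu H/\partial_\varepsilon H\in L.$$

By the chain rule, $L$ is closed under differentiation.

Say that a germ is *above height $m$* if it exceeds $\exp_m(t^K)$ for every $K$. Suppose $g\in L$ is above height $m\ge1$, and put $h=\ln g$. Both $h$ and $h^{1/2}$ are above height $m-1$. By (2.3), the element $\dot g/g=\dot h$ of $L$ is above height $m-1$, and $g\gg\dot h$.

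If $g_0=1/\varepsilon_*$ were above height $n-1$, repeating this step would give a chain $g_0\gg\dots\gg g_{n-1}\gg t$ in $L$. That is impossible. So $1/\varepsilon_*\le\exp_{n-1}(t^K)$ for some $K$ and all large $t$. □

## 4 Examples

In every example, $f_j$ depends only on $x_1,\dots,x_j$ and is nondecreasing in $x_j$. Such a map is a $P_0$-function, as one sees from the first coordinate in which two points differ. Examples 4.1–4.3 satisfy Assumption 3.1.

**Example 4.1** (The height $n-1$ is attained.) For $n\ge2$, let

$$f_j(x)=x_1+\dots+x_j\quad(j<n),\qquad f_n(x)=(x_{n-1}+2)^2x_n+1.$$

We claim that for each $\mu\in(0,1]$ there is an $\varepsilon$ with

$$1/\varepsilon\ge\exp_{n-1}(2/\mu)\qquad\text{and}\qquad f_n(x(\mu,\varepsilon))=1.$$

Put $y=-x(\mu,\varepsilon)>0$. For $j<n$ we have $f_j<0$, so $0<u_j<\ln2$ and $u_j\le e^{u_j}-1\le2u_j$. For $j\le n-2$, (2.2) gives $(e^{u_j}-1)/(e^{u_{j+1}}-1)=e^{y_{j+1}/\mu}$. Hence

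$$\tfrac12y_{j+1}e^{y_{j+1}/\mu}\le y_j\le2y_{j+1}e^{y_{j+1}/\mu}.\tag{4.1}$$

For large $\varepsilon$ we have $y_{n-1}<\mu\ln2/\varepsilon<2$. If $y_{n-1}<2$ held for all $\varepsilon$, then (4.1) would bound $y_1$, and $\varepsilon=\phi(\mu,-y_1)/y_1$ would be bounded away from zero. So $y_{n-1}=2$ for some $\varepsilon$, and there $f_n=1$.

At this $\varepsilon$, downward induction in (4.1) gives $y_j\ge e^{y_{j+1}/\mu}\ge2$. Thus $y_1/\mu\ge\exp_{n-2}(2/\mu)$. The claim follows from $\varepsilon y_1=\phi(\mu,-y_1)\le\mu e^{-y_1/\mu}$.

This example concerns the last infeasible point of the path. The path may visit the solution set earlier, so the example gives no lower bound on the work of Algorithm 3.1.

**Example 4.2** (Polynomial coupling fails.) Given $p\ge1$, take an integer $m>p/2$ and

$$f(x)=\big(x_1+1,\ (x_1+1)^{2m}x_2+1\big).$$

Let $(\mu,\varepsilon)\to0$ with $\varepsilon\ge\mu^p$, and put $s=x_1(\mu,\varepsilon)+1$. The first equation is $\phi(\mu,s)=\varepsilon(1-s)$. If $s\ge0$, it gives $s\le\varepsilon$. If $s<0$, it gives $\mu e^{s/\mu}\ge\varepsilon$, so $|s|\le p\mu\ln(1/\mu)$. In both cases $s^{2m}=o(\varepsilon)$.

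Since $x_2<0$, we also have $\varepsilon|x_2|=\phi(\mu,f_2)\le\phi(\mu,1)$. Therefore $f_2(x(\mu,\varepsilon))\to1$. With $m=1$ and $p=3/2$, this covers every fixed ratio $\varepsilon/\mu$.

**Example 4.3** (The smoothing function matters.) Fix $\mu$. Replace $\phi(\mu,\cdot)$ by a continuous nondecreasing function $\psi$ with $\psi(a)\ge c|a|^{-k}$ for $a\le-1$, where $c,k>0$. Take $f(x)=(x_1,\ x_2-x_1^d)$ with $d>k+1$ odd.

For small $\varepsilon$, the first equation gives $x_1\le-1$ and $|x_1|^{k+1}\ge c/\varepsilon$. Thus $\varepsilon|x_1|^d\to\infty$. But $f_2\le0$ would imply $\varepsilon|x_1|^d\le\varepsilon|x_2|=\psi(f_2)\le\psi(0)$. So the path is infeasible for all small $\varepsilon$. The CHKS function $\psi(a)=\frac12(a+\sqrt{a^2+4\mu^2})$ is covered with $k=1$ and $d=3$.

**Example 4.4** (The hypotheses are needed.) Consider

$$\big(x_1,\ x_2,\ (x_1-x_2)^2x_3+1\big)\qquad\text{and}\qquad\big(x_1,\ x_2,\ e^{x_3}+1-(x_1-x_2)^2\big).$$

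The first map is polynomial, and its Jacobian is a $P$-matrix except on a plane through the origin. The second is analytic, and its Jacobian is a $P$-matrix everywhere. Both systems have strictly feasible points with $x<0$. Yet in both cases $x_1(\mu,\varepsilon)=x_2(\mu,\varepsilon)$, so $f_3(x(\mu,\varepsilon))\ge1$ for all $\mu$ and $\varepsilon$.

## 5 Conclusion

For a polynomial $P_0$-function with a $P$-matrix Jacobian at the origin, the smooth equation of [1] always yields strictly feasible points when $\mu$ is fixed and $\varepsilon\to0$. With a fixed ratio of the parameters it need not. In dimension $n$, the worst-case separation needed for the path to stay feasible is a tower of exactly $n-1$ exponentials. The proofs give no explicit values for the constants $K$ and no bound on the number of Newton steps.
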